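\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption}{Assumption A1}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bt}{\boldsymbol{t}}
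\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ri}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{Unbiased two-grid methods for random elliptic eigenvalue problems:
Complex shifts and multilevel quasi-Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-grid method approximates the smallest eigenvalue of an elliptic operator
with one linear solve on the fine mesh. Inside a sampling method its error is a
bias, which is usually controlled by refining the coarse problem along with the
fine one. We show that the bias can be removed without a further solve. Provided
the coarse eigenpair meets a fixed accuracy threshold, drawing the shift from a
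circle in the complex plane and reweighting the output gives exactly unbiased
estimators of the finite element eigenvalue and eigenfunction. For a suitable
radius, every realisation keeps the usual two-grid order of accuracy. For affine
random coefficients on a convex polytope, under standard smoothness and
summability assumptions, we then construct a multilevel quasi-Monte Carlo method
with a fixed, sufficiently fine coarse problem. That problem receives just one
iteration per sample, started from the previous point of a reordered lattice
rule. We prove that the method nevertheless has the dimension-independent
convergence rate and the cost bound known for exact eigensolves. Finally, for a
model class of symmetric matrices, we show that unbiased estimators based on $k$
non-adaptive real shifts below the rest of the spectrum have mean-square
smoothness at most $2k-3/2$, and that this value is attained. One complex shift
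gives an analytic estimator.
\end{abstract}

\section{Introduction}

This paper concerns the number of linear solves that each sample needs when one
computes the expected value $\E_{\by}[\lambda]$ of the smallest eigenvalue of the
eigenvalue problem (EVP)
\begin{equation}\label{eq:evp}
\begin{aligned}
-\nabla\cdot\big(a(\by)\nabla u(\by)\big)+b(\by)\,u(\by)
&=\lambda(\by)\,c\,u(\by) &&\text{in } D,\\
u(\by)&=0 &&\text{on }\partial D.
\end{aligned}
\end{equation}
Here $D\subset\R^d$ with $d\le3$, and the coefficients $a$ and $b$ depend
affinely on a parameter $\by$ that is uniformly distributed on
$\Omega=[-\frac12,\frac12]^{\mathbb N}$. In computations, $\by$ is truncated to
$s$ entries and \eqref{eq:evp} is discretised by finite elements (FEs) of
meshwidth $h$, which gives an eigenpair $(\lambda_{h,s},u_{h,s})$.

Quasi-Monte Carlo (QMC) methods for this problem were analysed in \cite{GGKSS19},
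and multilevel QMC (MLQMC) methods in \cite{GS1}. Both analyses assume that the
discrete EVPs are solved exactly. To make the samples cheaper, Gilbert and
Scheichl \cite{GS2} adapted the two-grid method \cite{XuZhou,HuCheng,YangBi}.
They solve a coarse EVP with meshwidth $H$ and dimension $S$, take one step of
shifted inverse iteration on the fine mesh, and return the Rayleigh quotient.
This adds an error of order $H^8+S^{-4(1/p-1)}$, where $p$ is the summability
exponent of the coefficients. They also start each coarse eigensolve from the
eigenvector at the previous QMC point.

A Rayleigh quotient is never below $\lambda_{h,s}$, so the added error does not
average out. For this reason $H$ and $S$ are tied to $h$ and $s$ in
\cite[Section~4.3]{GS2}, where it is also noted that the multilevel sum ceases to
telescope when the coarse problem changes between levels. This suggests the
following question. \emph{Can a single fine solve, from a fixed coarse problem,
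give an estimator of $\lambda_{h,s}(\by)$ that has no bias and is smooth enough
for MLQMC?}

Several existing techniques come close. Multigrid eigensolvers \cite{Xie} keep
the coarse mesh fixed, but they solve on every intermediate mesh and leave an
algebraic error. Stopping an iteration at a random time removes its bias
\cite{RheeGlynn}, but the number of solves is then unbounded. Contour integral
methods \cite{DelvesLyness,SakuraiSugiura,Beyn} were recently combined with
multilevel sampling by D\"olz and Lozano-Sim\'on \cite{DLS}. There, every sample
requires solves at all nodes of a quadrature rule on the contour.

The closest idea to ours is due to Micheas \cite{Micheas}, who estimates a zero
of a polynomial $P$ without bias by evaluating $zP'(z)/P(z)$ at a random point of
a contour. For the characteristic polynomial of an FE matrix this would require
the trace of the resolvent. Random complex evaluation points have also been used
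for gradient estimation \cite{JYK}, and the need to leave the real line in that
setting is discussed in \cite{Jongeneel}.

We answer the question affirmatively, with three results. Linear systems are
assumed to be solved exactly throughout.
\begin{enumerate}
\item[1)] We move the two-grid shift to a random point on a circle about the
coarse eigenvalue, and multiply the correction by an explicit rational function
of the resulting Rayleigh quotient. If the coarse eigenpair meets an explicit,
fixed accuracy threshold, then the outputs are unbiased for both the eigenvalue
and the eigenfunction (Theorem~\ref{thm:exact}). For a suitable radius, each
realisation still has eigenvalue error $O(H^8+S^{-4(1/p-1)})$
(Corollary~\ref{cor:tg}).

\item[2)] We treat the angle on the circle as one more QMC coordinate, and we
replace the coarse eigensolve by one step from the previous lattice point. Each
sample then depends on all earlier ones. Under Assumption~A1 below, for fixed
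small $H$, fixed large $S$ and lattice sizes above a fixed threshold, the
multilevel estimator is unbiased for the finest level and satisfies the same
dimension-independent rate and cost bound as with exact eigensolves
(Theorem~\ref{thm:ml} and Corollary~\ref{cor:cost}). We know of no earlier QMC
error bound for an eigensolver that is warm-started and not run to convergence.

\item[3)] For a model class of symmetric matrices we determine what real shifts
can achieve. With $k$ non-adaptive real shifts in an interval below the rest of
the spectrum, the best possible mean-square smoothness of an unbiased estimator
is exactly $2k-3/2$ (Theorem~\ref{thm:real}). Our estimator, with one complex
shift, is analytic.
\end{enumerate}
The gain lies in exactness at a fixed number of solves. We do not improve the
cost exponent of \cite{GS1}, and we report no numerical experiments.

Section~\ref{sec:bg} collects the known results that we use.
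Section~\ref{sec:tg} presents the unbiased two-grid method, and
Section~\ref{sec:ml} builds and analyses the MLQMC algorithm. Real shifts are the
subject of Section~\ref{sec:real}, whose proof is in the appendix.

\section{Mathematical background}\label{sec:bg}

Our setting is that of \cite{GS2}, with the coefficient expansion ordered by size.

\begin{assumption}\hfill
\begin{enumerate}
\item $D\subset\R^d$, $d\le 3$, is a bounded convex polytope.
\item $a(\by)=a_0+\sum_{j\ge1}y_ja_j$ and $b(\by)=b_0+\sum_{j\ge1}y_jb_j$, with
real $a_j\in W^{1,\infty}(D)$ and $b_j,c\in L^\infty(D)$.
\item $a(\by)\ge a_{\min}$, $c\ge a_{\min}$ and $b(\by)\ge0$ for some
$a_{\min}>0$ and all $\by\in\Omega$.
\item For $j\ge1$, the numbers
$\beta_j\coloneqq\max(\|a_j\|_{L^\infty},\|b_j\|_{L^\infty})$ are positive and
non-increasing. With $\bar\beta_j\coloneqq\max(\beta_j,\|\nabla a_j\|_{L^\infty})$,
we have $\sum_j\beta_j^p<\infty$ and $\sum_j\bar\beta_j^{\,q}<\infty$ for some
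$0<p\le q<1$.
\end{enumerate}
\end{assumption}

Constants hidden by $\lesssim$ never depend on $\by$, on meshwidths, on
truncation dimensions or on numbers of points.

\subsection{Variational eigenvalue problems}

All function spaces are complex. Let $V=H^1_0(D)$ with
$\|v\|_V=\|\nabla v\|_{L^2}$. For a coefficient pair
$\kappa=(a,b)\in L^\infty(D)^2$, put
$\|\kappa\|=\max(\|a\|_{L^\infty},\|b\|_{L^\infty})$ and
\[
\cA(\kappa;w,\phi)\coloneqq\int_D\big(a\nabla w\cdot\nabla\phi+b\,w\phi\big),
\qquad
\cM(w,\phi)\coloneqq\int_D c\,w\phi .
\]
These forms are \emph{bilinear}: no argument is conjugated. We write
$\|v\|_\cM^2=\cM(v,\bar v)$ and $\kappa(\by)=(a(\by),b(\by))$.

The problem $\cA(\kappa(\by);u,\phi)=\lambda\cM(u,\phi)$ for all $\phi\in V$ has
eigenvalues $\lambda_1(\by)<\lambda_2(\by)\le\cdots$ and real $\cM$-orthonormal
eigenfunctions $u_k(\by)$. Write $\lambda=\lambda_1$, $u=u_1>0$ and
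\[
X(\by)\coloneqq(\lambda(\by),u(\by))\in\C\times V,
\qquad \|(z,v)\|\coloneqq\max(|z|,\|v\|_V).
\]
By \cite[Section~2.1, Proposition~2.4 and Lemma~3.4]{GGKSS19}, there is $\rho>0$
such that for all $\by,\by'\in\Omega$
\begin{gather}
\|X(\by)\|\lesssim1,\qquad \lambda_2(\by)-\lambda(\by)\ge\rho,\label{eq:gap}\\
\|X(\by)-X(\by')\|\lesssim\sum_{j\ge1}\beta_j|y_j-y_j'|.\label{eq:lip}
\end{gather}

\subsection{Finite elements and dimension truncation}

Let $V_h\subset V$ be the piecewise linear FE spaces on a shape regular family of
meshes, and set $V_0=V$. The eigenpairs on $V_h$ are $(\lambda_{k,h},u_{k,h})$,
and the first is $(\lambda_h,u_h)$, with $\cM(u_h,u)>0$. For small $h$,
\cite[Theorem~2.6]{GGKSS19} gives
\begin{equation}\label{eq:fe}
|\lambda-\lambda_h|+\|u-u_h\|_{L^2}+h\|u-u_h\|_V\lesssim h^2,
\qquad\text{and hence}\qquad \lambda_{2,h}-\lambda_h\ge\rho/2 .
\end{equation}

Let $\Pi_s\by=(y_1,\dots,y_s,0,\dots)$. A subscript $s$ denotes evaluation at
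$\Pi_s\by$, so that $\lambda_{h,s}(\by)=\lambda_h(\Pi_s\by)$. If $\cG$ is a real
bounded linear functional on $L^2(D)$, then by \cite[Theorem~4.1]{GGKSS19}
\begin{equation}\label{eq:trunc}
\|X(\by)-X(\Pi_s\by)\|\lesssim s^{1-1/p},\qquad
|\E_{\by}[\lambda-\lambda_s]|+|\E_{\by}[\cG(u-u_s)]|\lesssim s^{1-2/p}.
\end{equation}

\subsection{Quasi-Monte Carlo integration}

We use randomly shifted lattice rules in $s+1$ variables, indexed by
$0,1,\dots,s$. For $N$ prime, a generating vector $\bg\in\Z^{s+1}$ and $\bD$
uniform on $[0,1)^{s+1}$, the points are $\bt_k=k\bg/N+\bD$ modulo $1$. Put
$\bar\beta_0=1$. Let $\alpha=1/q-1/2$ if $q>2/3$, and otherwise fix any
$\alpha\in(\frac12,1)$.

We need the following standard consequence of the component-by-component (CBC)
error bound; see \cite[Theorem~5.10]{DKS} and the choice of weights in
\cite[Section~6]{KSS}. Given $C_*>0$, the CBC construction yields a vector $\bg$
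such that every $J$ on $[0,1]^{s+1}$ whose weak mixed first derivatives obey
\begin{equation}\label{eq:pod}
|\partial^{\fu}J|\le M\,|\fu|!\prod_{j\in\fu}C_*\bar\beta_j
\qquad\text{for all }\fu\subseteq\{0,\dots,s\}
\end{equation}
satisfies, with $C$ independent of $s$, $N$ and $J$,
\begin{equation}\label{eq:cbc}
\E_{\bD}\bigg|\frac1N\sum_{k=1}^NJ(\bt_k)-\int_{[0,1]^{s+1}}J\,\bigg|^2
\le CM^2N^{-2\alpha}.
\end{equation}

\section{An unbiased two-grid method}\label{sec:tg}

Algorithm~\ref{alg:tg} starts from an approximate eigenpair $(\sigma,v)$. Its
steps 2 and 3 are those of the accelerated two-grid method, except that the shift
is complex. The remaining steps need no solve.

\begin{algorithm}[ht]
\caption{Two-grid step with a complex shift}\label{alg:tg}
Given $h$, $\kappa$, $(\sigma,v)$, a radius $r>0$ and a phase $\theta$:
\begin{algorithmic}[1]
\State Set $\zeta=e^{2\pi\ri\theta}$ and $z=\sigma+r\zeta$.
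\State Find $w\in V_h$ such that
\begin{equation}\label{eq:shift}
\cA(\kappa;w,\phi)-z\cM(w,\phi)=\cM(v,\phi)\quad\text{for all }\phi\in V_h.
\end{equation}
\State Set $U=w/\sqrt{\cM(w,w)}$, choosing the root so that $\re\cM(U,v)>0$, and
$R=\cA(\kappa;U,U)$.
\State Set $\omega=(R-\sigma)/r$ and
\begin{equation}\label{eq:K}
K=\frac{\zeta}{\zeta-\omega}-\frac{\omega\zeta}{1-\omega\zeta}.
\end{equation}
\State Return $\widehat\lambda=\sigma+\re[K(R-\sigma)]$ and
$\widehat u=v+\re[K(U-v)]$.
\end{algorithmic}
\end{algorithm}

The method rests on a simple observation. Although $w$ has a pole at
$z=\lambda_h$, the normalised output $(R,U)$ is holomorphic there, and its value
at that point is the exact eigenpair. Moreover, $1/(z-R)$ has a pole at the same
unknown point, with residue exactly one. It is therefore a Cauchy kernel that we
can evaluate without knowing $\lambda_h$.

\begin{theorem}\label{thm:exact}
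Let $\kappa=\kappa(\by)$ and $h>0$, and suppose that
$\lambda_{2,h}-\lambda_h\ge\Gamma>0$. Let $\sigma\in\R$, let $v\in V$ be real
with $\cM(v,u_h)>0$, and suppose that $r>0$ and
\begin{equation}\label{eq:cond}
\tau\coloneqq\Big\|\frac{v}{\cM(v,u_h)}-u_h\Big\|_\cM\le\frac14,
\qquad 2|\sigma-\lambda_h|\le r\le\frac\Gamma3 .
\end{equation}
Then Algorithm~\ref{alg:tg} is well defined for all real $\theta$, and every
entire function $\Phi$ on $\C\times V_h$ satisfies
\begin{equation}\label{eq:exact}
\int_0^1K\,\Phi(R,U)\rd\theta=\Phi(\lambda_h,u_h).
\end{equation}
In particular, $\int_0^1\widehat\lambda\rd\theta=\lambda_h$ and
$\int_0^1\widehat u\rd\theta=u_h$. Furthermore, for all real $\theta$,
\begin{equation}\label{eq:pointwise}
|\widehat\lambda-\lambda_h|\le170\,\frac{\tau^2r^2}{\Gamma},
\qquad \|\widehat u-u_h\|_V\le C\tau r,
\end{equation}
where $C$ depends only on $a_{\min}$, $\Gamma$ and upper bounds for $\lambda_h$
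and $\|v\|_V$.
\end{theorem}

\begin{proof}
We let $\zeta$ range over the closed unit disc, with $z=\sigma+r\zeta$. By
\eqref{eq:cond},
\begin{equation}\label{eq:disc}
|z-\lambda_h|\le\tfrac32r\le\tfrac12\Gamma,\qquad
|\lambda_{k,h}-z|\ge\tfrac12(\lambda_{k,h}-\lambda_h)\ge\tfrac12\Gamma
\quad(k\ge2).
\end{equation}
On the unit circle we also have $|z-\lambda_h|\ge r/2$, so \eqref{eq:shift} is
uniquely solvable there.

For $k\ge2$ put $\tau_k=\cM(v,u_{k,h})/\cM(v,u_h)$. Bessel's inequality gives
$\sum_k\tau_k^2\le\tau^2$. Expanding in eigenfunctions shows that $w$ is a
nonzero multiple of $u_h+e$, where
\[
e=\sum_{k\ge2}e_ku_{k,h},\qquad
e_k=\tau_k\frac{\lambda_h-z}{\lambda_{k,h}-z},\qquad |e_k|\le|\tau_k|.
\]
Both $\sum_ke_k^2$ and $\sum_k\tau_ke_k$ have modulus at most $1/16$. Hence
step~3 gives, with the principal square root,
\[
U=\frac{u_h+e}{\sqrt{1+\sum_ke_k^2}},\qquad
R-\lambda_h=\frac{\sum_k(\lambda_{k,h}-\lambda_h)e_k^2}{1+\sum_ke_k^2}.
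\]
These expressions are holomorphic in a neighbourhood of the closed disc, and
$(R,U)=(\lambda_h,u_h)$ at $z=\lambda_h$. By \eqref{eq:disc},
\begin{equation}\label{eq:R}
|R-\lambda_h|\le\frac{64}{15}\,\frac{\tau^2|z-\lambda_h|^2}{\Gamma}
\le\frac2{15}|z-\lambda_h|\le\frac r5,
\qquad\text{so}\qquad|\omega|\le\frac7{10}.
\end{equation}

The left side of \eqref{eq:exact} equals
\[
\frac1{2\pi\ri}\oint_{|\zeta|=1}
\Big(\frac1{\zeta-\omega}-\frac{\omega}{1-\omega\zeta}\Big)\Phi(R,U)\rd\zeta .
\]
The second term is holomorphic in the disc and contributes nothing. By
\eqref{eq:R}, the function $\zeta-\omega=(z-R)/r$ vanishes only at $z=\lambda_h$,
and its $\zeta$-derivative there is $1$. The residue theorem gives
\eqref{eq:exact}. Affine choices of $\Phi$ give the means of $\widehat\lambda$
and $\widehat u$.

For \eqref{eq:pointwise}, let $|\zeta|=1$ and regard $K$ as a function of
$\omega$:
\[
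K=1+\frac{\omega}{\zeta-\omega}-\frac{\omega}{\bar\zeta-\omega}.
\]
Thus $\re K=1$ whenever $\omega$ is real. For $|\omega|\le7/10$ we have
$|K|\le6$ and $|\partial_\omega K|\le23$. Comparison with the real value
$(\lambda_h-\sigma)/r$ yields $|\re K-1|\le23|R-\lambda_h|/r$. Now
\begin{align*}
\widehat\lambda-\lambda_h&=\re[K(R-\lambda_h)]+(\re K-1)(\lambda_h-\sigma),\\
\widehat u-u_h&=\re[K(U-u_h)]+(\re K-1)(u_h-v).
\end{align*}
Since $|R-\lambda_h|\le\frac{48}5\tau^2r^2/\Gamma$ by \eqref{eq:disc} and
\eqref{eq:R}, the first line has modulus at most
$(6+\frac{23}2)\frac{48}5\tau^2r^2/\Gamma=168\,\tau^2r^2/\Gamma$. For the second
line we use in addition
\[
a_{\min}\|e\|_V^2\le\sum_{k\ge2}\lambda_{k,h}|e_k|^2
\le9\tau^2r^2\,\frac{\lambda_h+\Gamma}{\Gamma^2},
\]
which implies $\|U-u_h\|_V\le C\tau r$.
\end{proof}

\begin{corollary}\label{cor:tg}
Let Assumption~A1 hold and put $\eta=H^2+S^{-(1/p-1)}$. There is a constant $C_0$
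with the following property. If $0<h\le H$, $s\ge S$ and $C_0\eta\le r\le\rho/6$,
then for every $\by$, Algorithm~\ref{alg:tg} with $\kappa=\kappa(\Pi_s\by)$,
$(\sigma,v)=(\lambda_{H,S}(\by),u_{H,S}(\by))$ and $\theta$ uniform on $[0,1)$ is
unbiased for $(\lambda_{h,s}(\by),u_{h,s}(\by))$. Moreover, for every $\theta$,
\[
|\widehat\lambda-\lambda_{h,s}(\by)|\lesssim\eta^2r^2,\qquad
\|\widehat u-u_{h,s}(\by)\|_V\lesssim\eta r,
\]
with constants independent of $r$.
\end{corollary}

\begin{proof}
A large $C_0$ forces $\eta$ to be small. Then \eqref{eq:fe} and \eqref{eq:trunc}
give $|\sigma-\lambda_{h,s}|+\tau\lesssim\eta$, and \eqref{eq:cond} holds with
$\Gamma=\rho/2$.
\end{proof}

The choice $r=C_0\eta$ gives errors $O(\eta^4)$ and $O(\eta^2)$. These are the
orders of the biased method in \cite[Theorem~3.1]{GS2}. They depend on the second
term of \eqref{eq:K}, which does not affect the mean. With the Cauchy kernel
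alone, $\widehat\lambda$ would fluctuate by an amount of order
$(\sigma-\lambda_h)^2/r$ even for $v=u_h$.

\section{MLQMC algorithms with a fixed coarse problem}\label{sec:ml}

Theorem~\ref{thm:exact} does not require $(\sigma,v)$ to be an eigenpair of any
problem. We now use this freedom to dispense with the coarse eigensolves as well.

\subsection{An algorithm with one solve per mesh and sample}

It is convenient to replace \eqref{eq:shift} by the rank-one modification
\begin{equation}\label{eq:defl}
\cB(w,\phi)\coloneqq\cA(\kappa;w,\phi)-z\cM(w,\phi)+\cM(v,w)\cM(v,\phi)
=\cM(v,\phi)\quad\text{for all }\phi\in V_h .
\end{equation}
A solution of \eqref{eq:defl} solves \eqref{eq:shift} with the right side
multiplied by $1-\cM(v,w)$. If it is nonzero and $z$ is not an eigenvalue, then
step~3 of Algorithm~\ref{alg:tg} produces the same pair from either system. From
now on we use \eqref{eq:defl}, and we denote this pair by
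\[
\Psi_h(\kappa,(z,v))=(R_h,U_h).
\]

Consecutive points of a lattice rule are in general far apart. However, replacing
$\bg$ by $m\bg$ with $1\le m<N$ only reorders the points, and Dirichlet's
pigeonhole argument provides an ordering with short steps.

\begin{proposition}\label{prop:order}
Let Assumption~A1 hold. For every prime $N$ and $\bg\in\Z^{s+1}$ there is
$m\in\{1,\dots,N-1\}$ such that
\[
\sum_{j=1}^s\beta_j\dist(mg_j/N,\Z)\lesssim(\log N)^{-(1/p-1)}.
\]
\end{proposition}

\begin{proof}
Define $\mu>0$ by $p^{-1}(2/\mu)^p\sum_{j\ge1}\beta_j^p=\frac12\log N$. Cut the
$j$th axis of $[0,1)^s$ into $n_j=\lceil\beta_j/\mu\rceil$ equal intervals. Either
$n_j=1$ or $n_j\le2\beta_j/\mu$, so $\log n_j\le p^{-1}(2\beta_j/\mu)^p$, and
there are at most $\sqrt N$ boxes. Two of the $N$ points $k(g_1,\dots,g_s)/N$
modulo $1$ therefore share a box. If $m$ is the difference of their indices, then
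the sum is at most
$\sum_j\beta_j/n_j\le\sum_j\min(\beta_j,\mu)\le\mu^{1-p}\sum_j\beta_j^p$.
\end{proof}

A best $m$ can be found in $O(sN)$ operations. For fixed $s$, the nearest-neighbour
bound $(\log N)^{1-1/s}N^{-1/s}$ of \cite[Section~4.4]{GS2} eventually decays
faster. What we need here is a bound that is uniform in $s$ and applies to the
previous point.

To avoid jumps when a coordinate wraps around, we use the measure-preserving tent
map $T(t)=\frac12-2\dist(t,\Z)$, see \cite{Hickernell}, and set
\[
Y(\bt)\coloneqq(T(t_1),\dots,T(t_s),0,0,\dots)\in\Omega .
\]
The coordinate $t_0$ serves as the phase. The complete method is
Algorithm~\ref{alg:ml}. It solves only one EVP per level, on the coarse mesh.

\begin{algorithm}[ht]
\caption{Unbiased two-grid MLQMC}\label{alg:ml}
Given $r$, $H$, $S\le s$, meshwidths $h_\ell=2^{-\ell}h_0$ and primes $N_\ell$:
\begin{algorithmic}[1]
\For{$\ell=0,\dots,L$}
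\State Take a CBC vector $\bg$ for $N=N_\ell$ and replace it by $m\bg$ as in
Proposition~\ref{prop:order}.
\State Draw an independent $\bD$. Put $\bt_k=k\bg/N+\bD$, $\by_k=Y(\bt_k)$ and
$\theta_k=t_{k,0}$.
\State $X_0\gets(\lambda_{H,S}(\by_0),u_{H,S}(\by_0))$
\For{$k=1,\dots,N$}
\State $X_k\gets\Psi_H(\kappa(\Pi_S\by_k),X_{k-1})$
\Comment one real coarse solve
\State Run Algorithm~\ref{alg:tg} with $h_\ell$, $\kappa(\by_k)$, $X_k$, $r$,
$\theta_k$ to get $\widehat\lambda_k$.
\State Repeat with $h_{\ell-1}$ to get $\widehat\lambda_k'$, or put
$\widehat\lambda_k'=0$ if $\ell=0$.
\EndFor
\State $Q_\ell\gets N^{-1}\sum_{k=1}^N(\widehat\lambda_k-\widehat\lambda_k')$
\EndFor
\State Return $Q^{\mathrm{ML}}=Q_0+\dots+Q_L$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of a single step}

We shall obtain derivative bounds from holomorphic extensions, as in \cite{DLGS}.
For $\delta>0$ let
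\[
B(\by,\delta)\coloneqq\big\{(\kappa,Z)\in L^\infty(D)^2\times(\C\times V):
\|\kappa-\kappa(\by)\|<\delta,\ \|Z-X(\by)\|<\delta\big\}.
\]
We call a point of this set \emph{regular} if its diffusion coefficient satisfies
$\|\nabla(a-a(\by))\|_{L^\infty}\le1$.

\begin{lemma}\label{lem:step}
Under Assumption~A1 there are $\delta_0\in(0,1)$ and $C_1\ge1$ such that, for all
$\by\in\Omega$ and $0\le h\le\delta_0$, the map $\Psi_h$ is well defined and
holomorphic on $B(\by,\delta_0)$, with
\begin{equation}\label{eq:quad}
\|\Psi_h(\kappa,Z)-X(\by)\|\le
C_1\big(\|\kappa-\kappa(\by)\|+\|Z-X(\by)\|^2+h\big).
\end{equation}
At regular points, $|R_h-R_0|+\|U_h-U_0\|_{L^2}\lesssim h^2$.
\end{lemma}

\begin{proof}
Write $Z=(z,v)$ and $X(\by)=(\lambda,u)$. At the centre of the ball, expanding
$\phi=\sum_k\phi_ku_k(\by)$ and using \eqref{eq:gap} gives
\[
\cB(\phi,\bar\phi)=|\phi_1|^2+\sum_{k\ge2}(\lambda_k-\lambda)|\phi_k|^2
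\gtrsim\sum_{k\ge1}\lambda_k|\phi_k|^2\ge a_{\min}\|\phi\|_V^2 .
\]
Across the ball, $\cB$ changes by $O(\delta_0)$ in norm. So for small $\delta_0$
we have $\re\cB(\phi,\bar\phi)\gtrsim\|\phi\|_V^2$ throughout. By the
Lax--Milgram lemma, \eqref{eq:defl} has a unique solution $w_h$ for each $h\ge0$.
It is holomorphic in $(\kappa,z,v)$, since $\cB$ and the right side are
polynomial in these variables.

Let $\mu=(\cM(v,u)+\lambda-z)^{-1}=1+O(\delta_0)$. Substitution gives
\[
\cB(\mu u-w_0,\phi)=\mu\big[\cA(\kappa-\kappa(\by);u,\phi)
+(\lambda-z)\cM(u-v,\phi)\big]\quad\text{for all }\phi\in V.
\]
Coercivity bounds $\|w_0-\mu u\|_V$. C\'ea's lemma with the trial function
$\mu u_h$, together with \eqref{eq:fe}, then yields
\[
\|w_h-\mu u\|_V\lesssim\|\kappa-\kappa(\by)\|+|z-\lambda|\,\|v-u\|_V+h .
\]
In particular, $w_h$ lies within $O(\delta_0)$ of $u$. Near $u$, the map
$w\mapsto w/\sqrt{\cM(w,w)}$ with the principal root is holomorphic, is Lipschitz
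in both the $V$- and the $L^2$-norm, and sends $\mu u$ to $u$. For small
$\delta_0$ this is the root chosen in step~3. Hence \eqref{eq:quad} holds for
$U_h$, and therefore also for $R_h=\cA(\kappa;U_h,U_h)$.

At a regular point, the solution of $\cB(w,\phi)=\int_Df\phi$ in $V$ satisfies
\[
-a\Delta w=f+\nabla a\cdot\nabla w-(b-zc)w-\cM(v,w)\,cv .
\]
We may assume that $|a|\ge a_{\min}/2$. As $D$ is convex, it follows that
$\|w\|_{H^2}\lesssim\|f\|_{L^2}$. Since $\cB$ is symmetric, the Aubin--Nitsche
argument gives $\|w_h-w_0\|_{L^2}\lesssim h^2$, which bounds $U_h-U_0$. Finally,
testing \eqref{eq:defl} with $w_h$ shows that
\[
R_h=z+\frac{\cM(v,w_h)\,(1-\cM(v,w_h))}{\cM(w_h,w_h)},
\]
and this is Lipschitz in $w_h$ with respect to the $L^2$-norm.
\end{proof}

For $Z=(\sigma,v)$ and $\theta$ possibly complex, let
\[
f_h(\kappa,Z,\theta)\coloneqq\sigma+K(R-\sigma)
\]
be the eigenvalue output of Algorithm~\ref{alg:tg} before the real part is taken.
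Given $r$, define
\[
\delta\coloneqq\frac r{32C_1},\qquad\delta_*\coloneqq\frac\delta{8C_1},\qquad
\cN(\by)\coloneqq\{Z\in\C\times V:\|Z-X(\by)\|\le\delta\}.
\]
In the rest of this section, constants may depend on $r$.

\begin{lemma}\label{lem:f}
Under Assumption~A1 there is $r_0>0$ such that the following hold for
$0<r\le r_0$, $\by\in\Omega$ and $0\le h\le\delta_*$.
\begin{enumerate}
\item[(i)] $f_h$ is holomorphic on $B(\by,4\delta)\times\{|\im\theta|<4\delta\}$,
with $|f_h|\lesssim1$. At regular points, $|f_h-f_0|\lesssim h^2$.
\item[(ii)] If $h>0$ and $Z\in\cN(\by)$ is real, then
$\int_0^1\re f_h(\kappa(\by),Z,\theta)\rd\theta=\lambda_h(\by)$.
\item[(iii)] If $\|X(\by')-X(\by)\|\le\delta$ and
$\|\kappa-\kappa(\by)\|\le2\delta_*$, then $\Psi_h(\kappa,\cdot)$ maps
$\cN(\by')$ into $\cN(\by)$ with Lipschitz constant at most $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $r_0\le\min(\delta_0/4,\,1/(32C_1),\,\rho/6)$.

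(i) On the given set, $\frac23\le|\zeta|\le\frac32$ and
$\|(z,v)-X(\by)\|\le2r<\delta_0$. By \eqref{eq:quad},
\[
|R-\sigma|\le4\delta+C_1(4\delta+4r^2+\delta_*)\le r/2 .
\]
Thus $|\omega|\le1/2$, and both denominators in \eqref{eq:K} have modulus at
least $1/6$. The claims follow from Lemma~\ref{lem:step}.

(ii) By \eqref{eq:fe} and $h\le r$, we have $|\sigma-\lambda_h|\le r/32+Cr^2$ and
$\tau\le Cr$, with $C$ independent of $r$. After decreasing $r_0$,
Theorem~\ref{thm:exact} applies with $\Gamma=\rho/2$.

(iii) By \eqref{eq:quad}, the open ball of radius $4\delta$ about $X(\by)$ is
mapped to within $C_1(3\delta_*+16\delta^2)\le\delta$ of $X(\by)$. The convex set
$\cN(\by')$ lies within $2\delta$ of $X(\by)$. On it, Cauchy's estimate bounds
the derivative by $\delta/(2\delta)$.
\end{proof}

\subsection{Cost and error analysis}

The bound \eqref{eq:cbc} does not apply to Algorithm~\ref{alg:ml} as it stands,
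because $X_k$ depends on all earlier points. On a lattice, however, the current
point determines the earlier ones. This lets us write the samples, up to a
transient, as values of a single function. We construct that function by backward
iteration, a device familiar from the theory of iterated random maps \cite{DF}.

\begin{theorem}\label{thm:ml}
Let Assumption~A1 hold, fix $r\in(0,r_0]$, and use the CBC vectors of
\eqref{eq:cbc} with $C_*=4e/\delta_*$. There are $H_*>0$ and $S_*,N_*<\infty$,
depending only on $r$ and on the data of \eqref{eq:evp}, such that for
$H,h_0\le H_*$, $S_*\le S\le s$ and primes $N_\ell\ge N_*$,
Algorithm~\ref{alg:ml} satisfies
\begin{equation}\label{eq:ml}
\E[Q^{\mathrm{ML}}]=\E_{\by}[\lambda_{h_L,s}],\qquad
\operatorname{Var}[Q^{\mathrm{ML}}]\lesssim\sum_{\ell=0}^L16^{-\ell}N_\ell^{-2\alpha}.
\end{equation}
The constant is independent of $L$, $s$, $H$, $S$ and the $N_\ell$. If
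$\cG(\widehat u)$ is used in place of $\widehat\lambda$, with $\cG$ a real bounded
linear functional on $L^2(D)$, then \eqref{eq:ml} holds with $\cG(u_{h_L,s})$ in
place of $\lambda_{h_L,s}$.
\end{theorem}

\begin{proof}
Choose $H_*\le\delta_*$ and $S_*$ such that $\sum_{j>S_*}\beta_j\le\delta_*$ and
such that always $X_0\in\cN(\by_0)$. The latter is possible by \eqref{eq:fe} and
\eqref{eq:trunc}. By \eqref{eq:lip} and Proposition~\ref{prop:order}, we can
choose $N_*$ such that for $N\ge N_*$ the reordered vector $\bg$ satisfies
\begin{equation}\label{eq:short}
\|X(Y(\bt))-X(Y(\bt-\bg/N))\|\le\delta\qquad\text{for all }\bt\in\R^{s+1}.
\end{equation}
Fix a level $\ell$. Put $d_\ell=f_{h_\ell}-f_{h_{\ell-1}}$ if $\ell\ge1$, and
$d_0=f_{h_0}$. By Lemma~\ref{lem:f}(i),
\begin{equation}\label{eq:d}
|d_\ell|\lesssim4^{-\ell}\quad\text{at regular points of }
B(\by,4\delta)\times\{|\im\theta|<4\delta\},\quad\by\in\Omega.
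\end{equation}

\emph{Step 1: the mean.} By Lemma~\ref{lem:f}(iii) and induction,
$X_k\in\cN(\by_k)$ for all $k$. Each $X_k$ is real, and $(\by_k,X_k)$ depends only
on $\Delta_1,\dots,\Delta_s$. Conditionally on these, $\theta_k$ is uniform modulo
$1$. By Lemma~\ref{lem:f}(ii), the conditional mean of the output on a mesh $h$ is
therefore $\lambda_h(\by_k)$. Since $\by_k$ has the law of $\Pi_s\by$, the means
of the $Q_\ell$ telescope to $\E_{\by}[\lambda_{h_L,s}]$.

\emph{Step 2: removing the history.} For $\bt\in\R^{s+1}$ and $i\ge0$ let
\[
\by^{(i)}=Y(\bt-i\bg/N),\qquad
\Psi^{(i)}=\Psi_H(\kappa(\Pi_S\by^{(i)}),\cdot).
\]
By \eqref{eq:short} and Lemma~\ref{lem:f}(iii), the sets
$\Psi^{(0)}\circ\dots\circ\Psi^{(n-1)}(\cN(\by^{(n)}))$ are nested subsets of
$\cN(\by^{(0)})$, of diameter at most $2^{1-n}\delta$. Hence
\begin{equation}\label{eq:graph}
X^*(\bt)\coloneqq\lim_{n\to\infty}\Psi^{(0)}\circ\dots\circ\Psi^{(n-1)}(Z_n)
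\end{equation}
exists uniformly in $\bt$ and does not depend on the choice of
$Z_n\in\cN(\by^{(n)})$. The choice $Z_n=X(\by^{(n)})$ shows that $X^*$ is
continuous and $1$-periodic in each variable. For $\bt=\bt_k$ the $k$th of the
nested sets contains $X_k$, so $\|X_k-X^*(\bt_k)\|\le2^{1-k}\delta$.

Define the continuous periodic function
\[
J(\bt)\coloneqq d_\ell\big(\kappa(Y(\bt)),X^*(\bt),t_0\big).
\]
It depends on $\bg$ and $N$, but not on $\bD$. By \eqref{eq:d} and Cauchy's
estimate, $d_\ell(\kappa(\by_k),\cdot,\theta_k)$ has Lipschitz constant
$\lesssim4^{-\ell}$ on $\cN(\by_k)$. Summing the geometric series gives
\begin{equation}\label{eq:transient}
\bigg|Q_\ell-\frac1N\sum_{k=1}^N\re J(\bt_k)\bigg|\lesssim\frac{4^{-\ell}}N .
\end{equation}

\emph{Step 3: derivatives of $J$.} The hyperplanes $t_j\in\frac1{2N}\Z$,
$1\le j\le s$, cut the cube into boxes. Fix $\bt$ in the interior of a box. Then
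no argument $t_j-ig_j/N$ is at a kink of $T$. So there are signs $\epsilon_{ij}$
such that, for all sufficiently small real $\bxi$, all $i\ge0$ and $1\le j\le s$,
\[
T(t_j+\xi_j-ig_j/N)=y^{(i)}_j+2\epsilon_{ij}\xi_j .
\]
We use the right side to extend every coefficient occurring in $J(\bt+\bxi)$
affinely to
\[
\mathcal O\coloneqq\Big\{\bxi\in\C^{s+1}:
2\sum_{j=0}^s\bar\beta_j|\xi_j|<\delta_*\Big\}.
\]
On $\mathcal O$, each coefficient pair and each gradient $\nabla a$ moves by less
than $\delta_*$. In particular, the $i$th coarse coefficient stays within
$2\delta_*$ of $\kappa(\by^{(i)})$, for all $i$ at once.

Lemma~\ref{lem:f}(iii) therefore still applies, with the same sets
$\cN(\by^{(i)})$. If we keep $Z_n=X(\by^{(n)})$ fixed, the compositions in
\eqref{eq:graph} are holomorphic in $\bxi\in\mathcal O$ and converge uniformly to
a limit in $\cN(\by^{(0)})$. For small real $\bxi$ this limit is $X^*(\bt+\bxi)$,
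because by \eqref{eq:lip} the $Z_n$ are also admissible starting values for
$\bt+\bxi$. Thus $\bxi\mapsto J(\bt+\bxi)$ agrees for small real $\bxi$ with a
holomorphic function on $\mathcal O$, which is $\lesssim4^{-\ell}$ by
\eqref{eq:d}. Cauchy's estimate with radii $\delta_*/(4|\fu|\bar\beta_j)$,
$j\in\fu$, and the inequality $n^n\le e^nn!$ give
\begin{equation}\label{eq:Jder}
|\partial^{\fu}J(\bt)|\lesssim4^{-\ell}\,|\fu|!\prod_{j\in\fu}C_*\bar\beta_j ,
\end{equation}
with a constant independent of $\fu$, $\bt$, $\bg$ and $N$.

\emph{Step 4: the variance.} Cauchy's estimate also bounds each higher derivative
of $J$ uniformly on a box, so $J$ is smooth up to the boundary of each box. On a
face $t_j=\text{const}$ shared by two boxes the two pieces agree, and hence so do
their derivatives in the other variables. Integrating by parts once in each
variable of $\fu$ therefore produces no face terms. So the derivatives in
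\eqref{eq:Jder} are weak derivatives on the whole cube, and $\re J$ satisfies
\eqref{eq:pod} with $M\lesssim4^{-\ell}$.

Reordering has not changed the point set, so \eqref{eq:cbc} applies. Together with
\eqref{eq:transient} it gives
\[
\operatorname{Var}[Q_\ell]\le\E\Big|Q_\ell-\int\re J\,\Big|^2
\lesssim16^{-\ell}N_\ell^{-2\alpha}.
\]
The levels are independent, which proves \eqref{eq:ml}.

For the eigenfunction, take $f_h=\cG(v)+K\cG(U-v)$. Lemma~\ref{lem:f} then holds
with $\cG(u_h)$ in (ii), by the same proof, and the argument above is unchanged.
\end{proof}

As in \cite{GS2}, we regard the generating vectors as precomputed.

\begin{corollary}\label{cor:cost}
In the setting of Theorem~\ref{thm:ml}, fix $r$, $H$, $S$ and $h_0$. Suppose that
assembling and solving \eqref{eq:defl} costs $O(sh^{-\gamma})$ for some
$\gamma\ge d$, and that a coarse EVP costs $O(1)$. Then for every small
$\varepsilon>0$ one can choose $L$, $s$ and the $N_\ell$ so that
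$\E|Q^{\mathrm{ML}}-\E_{\by}[\lambda]|^2\le\varepsilon^2$ and
\[
\mathrm{cost}(Q^{\mathrm{ML}})\lesssim\varepsilon^{-p/(2-p)}\times
\begin{cases}
\varepsilon^{-1/\alpha}&\text{if }\alpha\gamma<2,\\
\varepsilon^{-1/\alpha}|\log\varepsilon|^{1+1/(2\alpha)}&\text{if }\alpha\gamma=2,\\
\varepsilon^{-\gamma/2}&\text{if }\alpha\gamma>2.
\end{cases}
\]
\end{corollary}

\begin{proof}
Take $4^{-L}\eqsim\varepsilon$ and $s\eqsim\varepsilon^{-p/(2-p)}$. By
\eqref{eq:fe}, \eqref{eq:trunc} and \eqref{eq:ml}, the bias is $O(\varepsilon)$.
Put
\[
\Sigma=\sum_{\ell=0}^L2^{(2\alpha\gamma-4)\ell/(2\alpha+1)},\qquad
M=(\Sigma/\varepsilon^2)^{1/(2\alpha)},
\]
and let $N_\ell$ be the first prime above
$N_*+M2^{-(4+\gamma)\ell/(2\alpha+1)}$. The variance is then
$\lesssim M^{-2\alpha}\Sigma=\varepsilon^2$. By Bertrand's postulate, the cost is
$\lesssim s\sum_\ell N_\ell2^{\gamma\ell}\lesssim s(M\Sigma+2^{\gamma L})$.
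Evaluating $\Sigma$ in the three cases and rescaling $\varepsilon$ completes the
proof.
\end{proof}

For $\gamma=d$ this is the bound for exact eigensolves from \cite{GS1}, as stated
in \cite[Section~4.2]{GS2}. Here it holds with at most three linear solves per
sample, one of them on a coarse problem that does not depend on $\varepsilon$.

\section{Unbiased estimators with real shifts}\label{sec:real}

A complex solve is more expensive than a real one, so we ask what can be done with
real shifts. Unbiasedness alone is easy to obtain. A real solve reveals on which
side of the eigenvalue the shift lies, and one can average this indicator over a
uniformly distributed shift. The difficulty is smoothness, which matters because
\eqref{eq:pod} involves derivatives of arbitrarily high order.

Fix $k\ge1$ and $0<\tau\le1/4$. Let $\cK$ be the set of real symmetric matrices of
size $2k+2$ of the form
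\[
A=\begin{pmatrix}0&\bb^\top\\ \bb&B\end{pmatrix},\qquad
|\bb|\le\tau,\qquad\text{spectrum of }B\text{ in }[1,2].
\]
The role of the coarse eigenpair is played by $\sigma=0$ and the first unit vector
$v$. Define
\[
\varphi_A(z)\coloneqq\frac1{v^\top(A-z)^{-1}v}=-z-\bb^\top(B-z)^{-1}\bb .
\]
On $I=[-\frac12,\frac12]$ this function is smooth, and
\begin{equation}\label{eq:slope}
1\le-\varphi_A'\le\tfrac54 .
\end{equation}
Since $-\tau^2\le\varphi_A(0)\le0$, it has exactly one zero $\lambda(A)$ in $I$,
which lies in $[-\tau^2,0]$. This is the smallest eigenvalue of $A$, because the
others are at least $1$ by interlacing.

\begin{definition}\label{def:real}
A \emph{real $k$-shift estimator} consists of a random variable $\xi$, measurable
shifts $z_1(\xi),\dots,z_k(\xi)\in I$, and a measurable real output $F(\xi,A)$.
The law of $\xi$ does not depend on $A$, and the output depends on $A$ only through
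the Hermite data of $\varphi_A$ at the $2k$ nodes $z_1,z_1,\dots,z_k,z_k$, counted
with multiplicity. The estimator is \emph{unbiased} if
$\sup_{A\in\cK}\E|F(\xi,A)|<\infty$ and $\E F(\xi,A)=\lambda(A)$ for all
$A\in\cK$.
\end{definition}

This covers every method that performs $k$ solves with these shifts, takes each
right side from the span of $v$ and the earlier solutions, and uses the vectors
only through their inner products and $A$-inner products. Indeed, those products
have the form $v^\top P(A)\prod_i(A-z_i)^{-2}v$ with $\deg P\le2k+1$. By partial
fractions they are determined by $v^\top v=1$, $v^\top Av=0$ and the Hermite data.
Repeated shifts are allowed, so $k$ steps of inverse iteration with one real
factorisation are included. Shifts that depend on earlier solves are not.

Let $(A_{\bt})_{\bt\in\cT}$ be a smooth family in $\cK$ on a closed cube $\cT$,
and let $\be_0$ be the first coordinate direction of $\bt$. We measure smoothness
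by
\[
\nabla^m_\varepsilon F(\xi,A_{\bt})\coloneqq
\sum_{j=0}^m(-1)^{m-j}\binom mjF(\xi,A_{\bt+j\varepsilon\be_0}),\qquad
W_m(\varepsilon)\coloneqq
\sup_{\bt}\big(\E|\nabla^m_\varepsilon F(\xi,A_{\bt})|^2\big)^{1/2},
\]
where the supremum is over those $\bt$ for which the difference is defined.

\begin{theorem}\label{thm:real}
Let $k\ge1$ and $0<\tau\le1/4$.
\begin{enumerate}
\item[(i)] For every unbiased real $k$-shift estimator there is a real-analytic
family in $\cK$ such that, for every $m\ge1$,
\[
\liminf_{\varepsilon\to0}\ \varepsilon^{-(2k-3/2)}\,W_m(\varepsilon)>0 .
\]
\item[(ii)] There is an unbiased real $k$-shift estimator with
$W_m(\varepsilon)=O(\varepsilon^{2k-3/2})$ for every smooth family and every
$m\ge2k-1$.
\item[(iii)] The output $\widehat\lambda$ of Algorithm~\ref{alg:tg}, applied to
$A$ with $r=1/3$ and uniform $\theta$, is unbiased on $\cK$ and real-analytic in
$A$. It satisfies $W_m(\varepsilon)=O(\varepsilon^m)$ for every smooth family and
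every $m\ge1$.
\end{enumerate}
\end{theorem}

For $k=m=1$, part (i) says that some pairs of matrices at distance
$O(\varepsilon)$ give outputs whose difference has second moment at least of order
$\varepsilon$. With a complex shift this moment is $O(\varepsilon^2)$. In this
model, a real shift thus halves the rate of variance decay on which multilevel
methods rely, however small $\tau$ is.

\section{Conclusion}

Once the coarse eigenpair meets a fixed accuracy threshold, a random complex shift
and a scalar weight remove the bias of the two-grid method, with no further solve
and no loss of pointwise order. Combined with one warm-started coarse step per
lattice point, this gives an MLQMC method with a fixed coarse problem and a
complete error analysis under Assumption~A1. In a matrix model, no fixed number of
non-adaptive real shifts below the rest of the spectrum gives an unbiased estimator
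of comparable smoothness.

The thresholds in Theorem~\ref{thm:ml} depend on the spectral gap, and we have not
made them explicit. Whether the method saves time at practical tolerances remains
to be tested. We also leave open whether a bounded number of adaptively chosen real
shifts can give a smooth unbiased estimator.

\appendix
\section{Proof of Theorem~\ref{thm:real}}

\begin{proof}[Proof of (i)]
We construct a family with $2k$ parameters, which is enough to imitate any
perturbation of $\varphi_A$ at the nodes. Unbiasedness then gives an identity for
all perturbations, and we test this identity on a narrow bump.

\emph{Step 1: the family.} Fix distinct $p_1,\dots,p_{2k}\in[1,2]$. For
$0<\mu<\tau^2/(2k)$ let
\[
\varphi_*(z)=-z-\sum_{i=1}^{2k}\frac{\mu}{p_i-z},
\]
and let $\lambda_*$ be its zero in $I$. As $\mu$ varies, $\lambda_*$ covers an
interval. The sum of the laws of the shifts is a finite measure, so it has finite
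density at Lebesgue almost every point. We may therefore fix $\mu$ such that the
events $\mathcal E_\varepsilon=\{\min_i|z_i(\xi)-\lambda_*|\le\varepsilon\}$
satisfy
\begin{equation}\label{eq:hit}
\mathbb P(\mathcal E_\varepsilon)\le C\varepsilon\qquad\text{for all }\varepsilon>0.
\end{equation}
For $\bt=(t_0,\dots,t_{2k-1})\in\R^{2k}$ put
\[
P_{\bt}(z)=\sum_{j=0}^{2k-1}t_j(z-\lambda_*)^j,\qquad
Q(z)=\prod_{i=1}^{2k}\frac{p_i-z}{p_i-\lambda_*},\qquad
\varphi_{\bt}=\varphi_*+\frac{P_{\bt}}Q .
\]
By partial fractions, $\varphi_{\bt}(z)=-z-\sum_i\mu_i(\bt)/(p_i-z)$ with $\mu_i$
affine and $\mu_i(\boldsymbol0)=\mu$. Choose a closed cube $\cT$ centred at the
origin on which $\mu_i>0$ and $\sum_i\mu_i<\tau^2$.

For $x\in[1,2]$ write $f_x(z)=-1/(x-z)$. For small $\eta\ge0$, the matrix with
\[
B=\operatorname{diag}(p_1,\dots,p_{2k},x),\qquad
\bb=\big(\sqrt{\mu_1(\bt)},\dots,\sqrt{\mu_{2k}(\bt)},\sqrt\eta\,\big)^\top
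\]
belongs to $\cK$ and has $\varphi_A=\varphi_{\bt}+\eta f_x$. Let $A_{\bt}$ be this
matrix for $x=2$ and $\eta=0$. This family is real-analytic. Write
$\lambda_{\bt}=\lambda(A_{\bt})$. Since $\varphi_{\bt}(\lambda_*)=t_0$, the mean
value theorem and \eqref{eq:slope} show that
\begin{equation}\label{eq:root}
\lambda_{\bt}-\lambda_*\ \text{ lies between }\ \tfrac45t_0\ \text{ and }\ t_0 .
\end{equation}

\emph{Step 2: an identity.} For $f\in C^{2k-1}(I)$, define
$\bc=\bc(\xi,f)\in\R^{2k}$ by requiring $P_{\bc}$ to be the Hermite interpolant of
$Qf$ at the nodes $z_1,z_1,\dots,z_k,z_k$. This vector is linear in $f$. Newton's
divided difference formula gives, uniformly in $\xi$,
\begin{equation}\label{eq:c}
|\bc(\xi,f)|\le C\|f\|_{C^{2k-1}(I)} .
\end{equation}
The functions $\varphi_{\bt}+\eta f$ and $\varphi_{\bt+\eta\bc}$ have the same
Hermite data at the nodes.

Let $\chi$ be smooth with compact support in the interior of $\cT$. Take $f=f_x$,
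and let $\lambda_{\bt,\eta}$ be the zero of $\varphi_{\bt}+\eta f$ in $I$. For
small $\eta\ge0$, unbiasedness and Fubini's theorem give
\[
\int\lambda_{\bt,\eta}\,\chi(\bt)\rd\bt
=\E\int F(\xi,A_{\bt+\eta\bc})\,\chi(\bt)\rd\bt
=\E\int F(\xi,A_{\bt})\,\chi(\bt-\eta\bc)\rd\bt .
\]
We take the one-sided derivative at $\eta=0$. On the right this is justified by
\eqref{eq:c} and $\sup_A\E|F|<\infty$. The result is
\begin{equation}\label{eq:id}
\int\frac{f(\lambda_{\bt})}{\varphi_{\bt}'(\lambda_{\bt})}\,\chi(\bt)\rd\bt
=\E\int F(\xi,A_{\bt})\;\bc(\xi,f)\cdot\nabla\chi(\bt)\rd\bt .
\end{equation}

The difference of the two sides is a bounded linear functional $\Lambda$ of
$f\in C^{2k-1}(I)$, and it vanishes at each $f_x$. Expanding $f_x$ in a geometric
series gives $\sum_{j\ge0}\Lambda(z^j)x^{-j-1}=0$ for all $x\in[1,2]$. Thus
$\Lambda$ vanishes on polynomials, which are dense. Hence \eqref{eq:id} holds for
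all $f\in C^{2k-1}(I)$.

\emph{Step 3: a narrow bump.} Let $\psi$ be smooth, equal to $1$ on
$[-\frac14,\frac14]$ and supported in $(-\frac12,\frac12)$. Put
$f(z)=\psi((z-\lambda_*)/\varepsilon)$. Write $\bt=(t_0,\bt')$. Fix smooth
probability densities $\chi_0$, supported in $(-\frac14,\frac14)$, and $\chi_1$,
supported near the origin of $\R^{2k-1}$. For small $\varepsilon$ define
\[
\chi_\varepsilon(\bt)=\varepsilon^{-1}\chi_0(t_0/\varepsilon)\chi_1(\bt'),\qquad
\chi(\bt)=\sum_{j=0}^m(-1)^{m-j}\binom mj\chi_\varepsilon(\bt-j\varepsilon\be_0).
\]
By \eqref{eq:root}, $f(\lambda_{\bt})=1$ on the support of the term $j=0$. On the
supports of the other terms, $\lambda_{\bt}-\lambda_*\ge\frac35\varepsilon$ and so
$f(\lambda_{\bt})=0$. By \eqref{eq:slope}, the left side of \eqref{eq:id} has
modulus at least $4/5$. Translating $\bt$ in each term on the right gives
\begin{equation}\label{eq:low}
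\frac45\le\E\int|\nabla^m_\varepsilon F(\xi,A_{\bt})|\;
|\bc\cdot\nabla\chi_\varepsilon(\bt)|\rd\bt .
\end{equation}

Outside $\mathcal E_\varepsilon$ the function $f$ vanishes near every node, so
$\bc=\boldsymbol0$. On $\mathcal E_\varepsilon$, \eqref{eq:c} gives
$|\bc|\le C\varepsilon^{1-2k}$. The component $c_0$ is smaller. Indeed, at a node
$z_i$ within $\varepsilon$ of $\lambda_*$ we have $P_{\bc}(z_i)=Q(z_i)f(z_i)$, and
therefore
\[
|c_0|\le|Q(z_i)f(z_i)|+C\varepsilon|\bc|\le C\varepsilon^{2-2k}.
\]
Consequently
\[
|\bc\cdot\nabla\chi_\varepsilon|\le C\varepsilon^{1-2k}\,
\mathbf 1_{\mathcal E_\varepsilon}
\big(\varepsilon|\partial_{t_0}\chi_\varepsilon|
+|\nabla_{\bt'}\chi_\varepsilon|\big),
\]
and the integral of the bracket does not depend on $\varepsilon$. We insert this
into \eqref{eq:low}, apply the Cauchy--Schwarz inequality in $\xi$ and use
\eqref{eq:hit}. This gives
$\frac45\le C\varepsilon^{1-2k}\varepsilon^{1/2}W_m(\varepsilon)$, which is (i).
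\end{proof}

\begin{proof}[Proof of (ii)]
Let all $k$ shifts equal one point $z$, uniform on $I$. With $\psi$ as above and
$\varphi=\varphi_A$, define
\[
G_0=(z\psi(z))',\qquad G_{j+1}=-(G_j/\varphi')' .
\]
Write $\varphi_+^j=\varphi^j\mathbf 1_{\{\varphi>0\}}$. Since
$|\lambda(A)|\le\frac1{16}$, we have $\int_IG_0\varphi_+^0\rd z=\lambda(A)$. Each
$G_j$ vanishes near the ends of $I$, so integration by parts gives
\[
\lambda(A)=\frac1{j!}\int_IG_j\,\varphi_+^j\rd z\qquad\text{for all }j\ge0 .
\]
The function $G_j$ involves derivatives of $\varphi$ of order at most $j+1$. Hence
$F=G_{2k-2}\,\varphi_+^{2k-2}/(2k-2)!$ is a bounded, unbiased real $k$-shift
estimator.

Consider a smooth family and a sufficiently large constant $C$. If
$|z-\lambda(A_{\bt})|>C\varepsilon$, then $\varphi(z)$ keeps its sign along the
segment from $\bt$ to $\bt+m\varepsilon\be_0$, and so
$\nabla^m_\varepsilon F=O(\varepsilon^m)$. The opposite case has probability
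$O(\varepsilon)$, and there each term of the difference is
$O(\varepsilon^{2k-2})$. Thus
$W_m(\varepsilon)=O(\varepsilon^m+\varepsilon^{2k-3/2})$, which proves (ii).
\end{proof}

\begin{proof}[Proof of (iii)]
The statements on $\widehat\lambda$ in Theorem~\ref{thm:exact} were derived from
the eigenfunction expansion alone, so they hold for any real symmetric matrix. For
$A\in\cK$ the gap is at least $1$, and $2|\lambda(A)|\le\frac18\le r$. The lowest
eigenvector is proportional to $(1,-(B-\lambda(A))^{-1}\bb)$, whose second block
has norm at most $1/4$. So \eqref{eq:cond} holds with $\Gamma=1$, and
$\widehat\lambda$ is unbiased.

Finally, $\widehat\lambda$ is the real part of a rational function of
$(\zeta,A)$. By the proof of Theorem~\ref{thm:exact}, its denominators do not
vanish on the compact set $\{|\zeta|=1\}\times\cK$. It is therefore real-analytic
in $A$, and each of its derivatives is bounded on that set. This gives
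$W_m(\varepsilon)=O(\varepsilon^m)$.
\end{proof}

\end{document}
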